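# Minimax Rates for Dynamic Conditional Quantile Treatment Effects with a Shared Rank and Nonparametric Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridesharing platforms compare two policies by switching between them over the $m$ intervals of each of $n$ days. Li, Shi, Lu, Li and Zhu (2023) showed that when all outcomes of a day increase with one exogenous latent rank, the dynamic conditional quantile treatment effect (CQTE) is a sum of stagewise effects. They estimated these effects by linear quantile regression. We determine what remains possible without linearity and without exogeneity.

Our outcomes are $s$-Hölder in a $d$-dimensional state and bi-Lipschitz in the rank. Conditional state densities are bounded above and below. The marginal state densities, and the state paths at which the effect is evaluated, are taken as given. For every $m\ge2$, the minimax mean absolute error for $\mathrm{CQTE}/m$, over all designs and estimators, has order
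$$n^{-1/2}+m^{-1/2}n^{-s/(s+d)}.$$
Two intervals therefore already beat Stone's rate $n^{-s/(2s+d)}$, and root-$n$ accuracy is possible exactly when $m\gtrsim n^{(d-s)/(d+s)}$. We also find the rate under smoothness in time. If the states may depend on the rank, the structural effect can still be estimated, without instruments, at rate $n^{-1/2}+n^{-s/(s+d)}$. No polynomial horizon improves this by more than a factor $n^{o(1)}$. Finally, under designs that do not use outcomes, averages of bounded stagewise estimators cannot beat Stone's rate by more than logarithmic factors, at any horizon.

## 1 Introduction

Technology companies often evaluate a new policy by alternating it with the old one over time. In ridesharing, outcomes such as driver income are skewed, and a policy may help on quiet days while doing harm on busy ones. Quantiles of the daily total are then more informative than its mean. They are also harder to learn, because the quantile of a sum is usually not the sum of the quantiles.

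Li et al. (2023) overcame this obstacle with a *shared rank*: one uniform variable $U$, independent of the state innovations, drives every outcome of the day monotonically. The dynamic CQTE then splits into one term per interval. They fit a linear quantile regression in each interval, smooth the coefficients over time, and add the results. For $m\asymp n^c$ with $1/2<c<3/2$, their theory detects values of $\mathrm{CQTE}/m$ of larger order than $n^{-1/2}\log(nm)$.

We ask how far this nearly root-$n$ accuracy extends, and meet two challenges. The first is the curse of dimensionality. Additivity does not need a linear model, but nonparametric quantile regression converges slowly, and averaging over intervals need not remove its bias. The second is endogeneity. A shock that moves income throughout a day is likely to move supply and demand as well, and then even linear quantile regression is generally inconsistent.

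The shared rank helps with both. A day lies on the same side of the $\tau$th quantile surface in every interval. An error of height $\delta$ on a cube of side $\delta^{1/s}$ can therefore be exposed by a single day falling in a region of volume $\delta^{1+d/s}$. This suggests the rate $n^{-s/(s+d)}$. Quantile regression, in contrast, needs about $\delta^{-2}$ days in the cube.

### 1.1 Related work

The closest work is Li et al. (2023), whose mean-effect counterpart is Luo et al. (2024). For one outcome per unit, the classical nonparametric rate is $n^{-s/(2s+d)}$ (Stone, 1982; Chaudhuri, 1991). Volgushev et al. (2019) show that bias limits the gain from averaging quantile regression fits. Our stagewise lower bound allows arbitrary bounded fits.

The exponent $s/(s+d)$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Reiß and Selk (2017) show that linear functionals of a boundary can be estimated faster when the sampling intensity is known. In those problems one knows on which side of the boundary each observation lies, whereas here one does not. Replacing labels by agreement between views is the idea of co-training (Blum and Mitchell, 1998; Balcan et al., 2004). Our correction step uses marginal density ratios, as Kallus and Uehara (2020) do for mean returns.

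Endogenous nonseparable models are usually handled through instruments (Chernozhukov and Hansen, 2005; Horowitz and Lee, 2007) or exchangeability (Altonji and Matzkin, 2005). We use neither, and the structural function may change from one interval to the next.

Two of our lower bounds use moment matching (Lepski et al., 1999). The one for endogenous states borrows a reweighting device from support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). Aronow and Lopatto (2026) obtain bounds with a similar subpolynomial gap for variance estimation under rough design. To our knowledge, the minimax rates below are new.

### 1.2 Contributions

First, under the assumptions of Section 3.1, we find the minimax rate for CQTE up to constants, for all $n\ge4$ and $m\ge2$, with or without smoothness in time. The lower bound holds even if all potential outcomes are revealed. A new two-step estimator attains it under the alternation design.

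Second, we determine the value of exogeneity. At a bounded horizon it does not affect the rate. At a polynomial horizon it is needed for any polynomial gain from averaging over intervals.

Third, we show that fitting each interval separately is polynomially suboptimal in this model, even with linear smoothing over time.

### 1.3 Organization of the paper

Section 2 describes the problem. Section 3 gives the assumptions and the estimator, and Section 4 gives two extensions. Section 5 states the minimax results and Section 6 discusses their scope. Proofs are in the appendix.

## 2 Problem description

In interval $t$ of a day we observe a state $S_t\in[0,1]^d$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t$. They satisfy
$$Y_t=\phi_t(S_t,A_t,U),\qquad S_{t+1}=F_t(S_t,A_t,E_{t+1}),\tag{1}$$
where $U\sim\mathrm{Unif}(0,1)$ is unobserved. Put $\mathcal E=(S_1,E_2,\dots,E_m)$. The pairs $(U_i,\mathcal E_i)$ are i.i.d. over days. Li et al. (2023) take $\phi_t$ and $F_t$ to be linear in the state and the treatment.

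A *schedule* is a vector $b\in\{0,1\}^m$. A *design* is any rule for assigning treatments, possibly randomized and dependent on past observations. The alternation design divides the days equally between $0101\cdots$ and $1010\cdots$.

We study three questions.

(Q1) How accurately can CQTE be estimated when $\phi_t$ is only smooth?

(Q2) What changes when the states depend on $U$?

(Q3) Can optimal accuracy be reached one interval at a time?

## 3 Estimating CQTE in temporal dependent experiments

### 3.1 CQTE, risk and assumptions

Fix $\tau\in(0,1)$, $d\ge1$, $s>0$, $\kappa\in[0,2]$ and $L\ge4$. Unspecified positive constants $c,C$ depend only on these quantities.

Let $\mathcal H^s$ consist of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the highest ones being Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Let $\mathcal G$ be the set of sequences $(g_t)_{t\le m}$ of functions in $\mathcal H^s$ on $[0,1]^d$. If $\kappa>0$, we also require that for each $x$ the map $t/m\mapsto g_t(x)$ extend to a function in $\mathcal H^\kappa$ on $[0,1]$. Thus $\kappa=0$ imposes no smoothness in time, while $\kappa=2$ corresponds to the condition of Li et al. (2023).

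**Assumption 1.** For all $a$ and $u$, the sequence $(\phi_t(\cdot,a,u))_t$ lies in $\mathcal G$.

**Assumption 2.** For all $t,x,a$ and $u<v$,
$$L^{-1}(v-u)\le\phi_t(x,a,v)-\phi_t(x,a,u)\le L(v-u).$$

**Assumption 3.** Let $S_t^b$ be the state under schedule $b$. For all $b$ and $t$, its conditional law given $(U,S_1^b,\dots,S_{t-1}^b)$ has a density with values in $[1/L,L]$.

**Assumption 4 (exogeneity).** The variables $U,S_1,E_2,\dots,E_m$ are independent.

Write $\mathcal M_{\rm ex}$ for the models satisfying Assumptions 1–4, and $\mathcal M_{\rm en}$ for the larger class satisfying Assumptions 1–3.

Let $S^1$ and $S^0$ be the state paths under the two constant schedules. Our target is
$$\Delta=\frac1m\sum_{t=1}^m\{\phi_t(S^1_t,1,\tau)-\phi_t(S^0_t,0,\tau)\}.\tag{2}$$
In $\mathcal M_{\rm ex}$, each potential daily total is increasing in $U$, and $U$ is uniform given $\mathcal E$. Hence $m\Delta$ is the difference between the conditional $\tau$th quantiles of the two totals given $\mathcal E$. That is, $\Delta=\mathrm{CQTE}_\tau/m$, as in Proposition 1 of Li et al. (2023). In $\mathcal M_{\rm en}$, $\Delta$ is the structural effect at rank $\tau$, and need not be a difference of conditional quantiles.

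Without linearity, $\Delta$ varies with the state paths. An estimator $\widehat\Delta$ is therefore a function of the data and of the paths $(S^1,S^0)$ of an independent new day. It may also use the marginal densities $f_t^b$ of $S_t^b$. This separates the outcome equation from the task of learning the state equation. When the states do not respond to treatment, both paths equal the observed features of the new day, and our estimator does not need the densities. The minimax risk is
$$\mathcal R(\mathcal M)=\inf_{\text{design},\,\widehat\Delta}\ \sup_{\mathcal M}\ \mathbb E|\widehat\Delta-\Delta|.$$

### 3.2 Estimation procedures

Take any schedule and its complement, for example the two alternating schedules. Run each on $2N$ days, where $N=\lfloor n/4\rfloor$, and put $N_\tau=\lceil N\tau\rceil$. For each of these two schedules $b$, let
$$\mathcal G_b=\{(g_t^{(b_t)})_t:\ g^{(0)},g^{(1)}\in\mathcal G\},$$
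and proceed in two steps.

**Step 1 (concordant fit).** Using the first $N$ days, find $\hat g\in\mathcal G_b$ and a set $B$ of $N_\tau$ days such that, for every $t$,
$$Y_{it}\le\hat g_t(S_{it})\quad(i\in B),\qquad Y_{it}\ge\hat g_t(S_{it})\quad(i\notin B).\tag{3}$$

**Step 2 (quantile of summed residuals).** For $a\in\{0,1\}$, let $\mathcal T=\{t:b_t=a\}$ and $w_t=f_t^a/f_t^b$, where $f_t^a$ is the density of $S_t^a$. On the other $N$ days compute
$$R_i=\frac1m\sum_{t\in\mathcal T}w_t(S_{it})\{Y_{it}-\hat g_t(S_{it})\}.$$
With $R_{(N_\tau)}$ denoting the $N_\tau$th smallest value, set
$$\widehat\Psi_{b,a}=\frac1m\sum_{t\in\mathcal T}\hat g_t(S_t^a)+R_{(N_\tau)}.\tag{4}$$

The *two-step estimator* is $\sum_b(\widehat\Psi_{b,1}-\widehat\Psi_{b,0})$, summed over the two schedules. The *one-step estimator* omits the terms $R_{(N_\tau)}$ and never uses the state densities.

**Proposition 1.** *Under Assumptions 1 and 2, system (3) has a solution. If $s\le1$ and $\kappa=0$, one can be found in $O(n^2m)$ operations.*

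The class $\mathcal G_b$ is compact and the constraints are closed, so a measurable solution can be selected. Any such selection will do.

## 4 Extension to spatiotemporal experiments and to direct and indirect effects

Suppose that $r$ regions share the rank $U$ and have independent initial states and innovations. In each region, let both equations in (1) also depend on the mean treatment of the neighboring regions. If all regions follow one schedule, this mean equals the region's own treatment. Listing the regions one after another then gives model (1) with horizon $mr$ and $\kappa=0$, and Section 3.2 applies.

The effect (2) also splits into direct and indirect parts,
$$\frac1m\sum_t\{\phi_t(S_t^1,1,\tau)-\phi_t(S_t^1,0,\tau)\},\qquad
\frac1m\sum_t\{\phi_t(S_t^1,0,\tau)-\phi_t(S_t^0,0,\tau)\}.$$
To estimate the additional sum, take $a=0$ in Step 2 and replace $(S_t^0,f_t^0)$ by $(S_t^1,f_t^1)$.

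## 5 Minimax properties

Put $p=1+d/s$ and
$$\epsilon=\begin{cases}n^{-1/p},&\kappa=0,\\ \min\{n^{-1/p},\,(nm)^{-1/(p+1/\kappa)}\},&\kappa>0.\end{cases}$$
Note that $n^{-1/p}=n^{-s/(s+d)}$. We first answer (Q1).

**Theorem 1.** *For all $n\ge4$ and $m\ge2$,*
$$c\,(n^{-1/2}+m^{-1/2}\epsilon)\le\mathcal R(\mathcal M_{\rm ex})\le C\,(n^{-1/2}+m^{-1/2}\epsilon).$$
*The two-step estimator attains the upper bound for every pair of complementary schedules. The lower bound holds even if all potential outcomes are observed.*

For $\kappa=0$, root-$n$ accuracy is possible if and only if $m\gtrsim n^{(d-s)/(d+s)}$. Two intervals suffice when $d\le s$, and $m\ge n$ suffices in every fixed dimension.

For $s=\kappa=2$ and $m\asymp n^c$, the condition becomes
$$c\ge\min\Big\{\frac{d-2}{d+2},\frac{d-1}{d+7}\Big\}.$$
It holds throughout the range $1/2<c<3/2$ of Li et al. (2023) exactly when $d\le9$. The lower bound $n^{-1/2}$ is proved within their linear model, so no design or horizon removes that term.

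We next answer (Q2).

**Theorem 2.** *For all $n\ge4$ and $m\ge2$,*
$$c\Big\{n^{-1/2}+\epsilon\big(m^{-1/2}+e^{-4\sqrt{\log(nm)}}\big)\Big\}\le\mathcal R(\mathcal M_{\rm en})\le C\,(n^{-1/2}+\epsilon).$$
*The one-step estimator attains the upper bound for every pair of complementary schedules. The lower bound holds even if all potential outcomes are observed.*

For bounded $m$, both classes have the same rate. For $m$ polynomial in $n$, the bounds of Theorem 2 agree up to $n^{o(1)}$. Without exogeneity, the factor $m^{-1/2}$ in Theorem 1 is thus replaced by an at most subpolynomial gain.

For (Q3), call an estimator *stagewise* if it equals $m^{-1}\sum_tT_t$, where $|T_t|\le n$ and the only outcomes used by $T_t$ are those of interval $t$. Each $T_t$ may use all states and treatments, and the new paths. The estimator of Li et al. (2023) has this form once its terms are clipped. Indeed, it is linear in the interval-wise quantile regression coefficients, with weights determined by states and treatments.

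**Theorem 3.** *Let $n\ge C$ and let $m$ be arbitrary. Under any design that does not use outcomes, every stagewise estimator satisfies*
$$\sup_{\mathcal M_{\rm ex}}\mathbb E|\widehat\Delta-\Delta|\ge c\,n^{-s/(2s+d)}(\log n)^{-\max(1,s)}.$$
*This remains true if $\phi_t$ is known not to depend on $t$.*

For example, take two state variables, such as supply and demand, and $s=2$. Joint estimation attains $n^{-1/2}$ at every horizon $m\ge2$, even with endogenous states. Stagewise estimation cannot improve on $n^{-1/3}$, apart from logarithms, even with exogenous states.

**Corollary 1.** *In the spatiotemporal model of Section 4, under Assumptions 1–4 with $\kappa=0$, the minimax risk for $\mathrm{CQTE}/(mr)$ has order $n^{-1/2}+(mr)^{-1/2}n^{-s/(s+d)}$. In the temporal model, the upper bounds of Theorems 1 and 2 hold for the direct and indirect effects, and their lower bounds hold for the direct effect.*

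Finally, the upper bounds tolerate small departures from the shared rank, as well as estimated weights.

**Proposition 2.** *Suppose that days remain independent, but each outcome may differ from (1) by at most a known $\sigma$. Relax each inequality in (3) by $\sigma$. Suppose also that Step 2 uses weights $\hat w_t\in[L^{-2},L^2]$, computed from other data, with $\max_t\|\hat w_t-w_t\|_\infty\le\zeta$. Then the upper bounds of Theorems 1 and 2 hold with the additional term $C(\sigma+\zeta\epsilon)$.*

## 6 Discussion

The shared rank was introduced to make quantiles additive. It also links the intervals statistically, and a stagewise analysis discards that information. Using it improves the nonparametric exponent and removes the need for instruments. With exogenous states, it also allows a long horizon to offset the dimension.

Our results have several limits. Assumption 3 differs from the linear state equation of Li et al. (2023), and neither contains the other. We do not study how to learn counterfactual state paths. The estimator uses $(s,\kappa,L)$, and we give a fast algorithm only for $s\le1$ and $\kappa=0$. We derive no limiting distribution and do not treat higher smoothness in the rank. The subpolynomial gap in Theorem 2 remains open.

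## Appendix: Proofs of the theorems

For a sequence of functions, write $\|g\|_q=(m^{-1}\sum_t\int|g_t|^q)^{1/q}$. For $0<\delta\le1$, let $J(\delta)=\min(m,\delta^{-1/\kappa})$, with $J=m$ when $\kappa=0$. This function is nonincreasing, and
$$J(\epsilon)=nm\,\epsilon^p.\tag{5}$$

We use four standard facts.

- **(F1)** The class $\mathcal H^s$ on $[0,1]^d$ has sup-norm $\delta$-nets of log-cardinality at most $C\delta^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **(F2)** For $N$ i.i.d. real variables, the expected sup-distance between the empirical and true distribution functions is at most $CN^{-1/2}$ (Dvoretzky–Kiefer–Wolfowitz).
- **(F3)** For independent fair signs $\omega_j$, $\mathbb E|\sum_j\omega_jx_j|\ge c(\sum_jx_j^2)^{1/2}$ (Khintchine).
- **(F4)** If $0<y\le1$ and all derivatives of order $\nu$ of a function are bounded by $c'y^{s-\nu}$ for $0\le\nu\le\lceil s\rceil$, then its $s$-Hölder norm is at most $Cc'$. To see this, treat increments shorter and longer than $y$ separately.

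In all lower bounds the states do not respond to treatment. We write them as $X_t$. Their marginal laws are uniform, so the densities $f_t^b$ carry no information.

**Proof of Proposition 1.** Let $B$ contain the $N_\tau$ days of smallest rank, and take $\hat g_t=\phi_t(\cdot,b_t,U_{(N_\tau)})$. This solves (3).

Now let $s\le1$ and $\kappa=0$. Draw an arrow $i\to j$ if $Y_{jt}-Y_{it}>L\|S_{it}-S_{jt}\|^s$ for some $t$. An arrow implies $U_i<U_j$, so the graph is acyclic. Let $B$ be the first $N_\tau$ days in a topological order, and put
$$\hat g_t(x)=\max\Big\{-L,\ \max_{i\in B}\big(Y_{it}-L\|x-S_{it}\|^s\big)\Big\}.$$
This function lies in $\mathcal H^s$ and satisfies the first half of (3). The second half holds because no arrow enters $B$ from outside. Building and sorting the graph takes $O(n^2m)$ operations. ∎

**Proof of Theorem 1.** The proof has four steps. Step 1 derives the upper bound from Lemmas 1 and 2 below. Step 2 gives the parametric lower bound. Steps 3 and 4 give the nonparametric one.

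*Step 1: the upper bound.* Fix $b$ and $a$ with $\alpha=|\mathcal T|/m>0$, and condition on $\hat g$. Put $g_t=\phi_t(\cdot,b_t,\tau)$ and $D=g-\hat g$. By the definition of the weights,
$$\mu:=\frac1m\sum_{t\in\mathcal T}\mathbb E\,(w_tD_t)(S_t^b)=\frac1m\sum_{t\in\mathcal T}\mathbb E\,D_t(S_t^a).\tag{6}$$
A summed residual can be written as $R=G(U)+\mu+\xi$, where
$$G(u)=\frac1m\sum_{t\in\mathcal T}w_t(S_t^b)\{\phi_t(S_t^b,a,u)-g_t(S_t^b)\},\qquad
\xi=\frac1m\sum_{t\in\mathcal T}(w_tD_t)(S_t^b)-\mu.$$
The pair $(G,\xi)$ is independent of $U$. Also $G(\tau)=0$, and all slopes of $G$ lie in $[\alpha L^{-3},\alpha L^3]$.

Let $0\le z\le\min(\tau,1-\tau)$. If $U\le\tau+z-L^3|\xi|/\alpha$, then $G(U)\le\alpha L^3z-|\xi|$. This observation and its mirror image give
$$\mathbb P(R\le\mu+\alpha L^3z)\ge\tau+z-L^3\mathbb E|\xi|/\alpha,$$
$$\mathbb P(R<\mu-\alpha L^3z)\le\tau-z+L^3\mathbb E|\xi|/\alpha.$$
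Let $\eta'$ be the distance in (F2) for the $R_i$, and set $z=L^3\mathbb E|\xi|/\alpha+\eta'+1/N$. If $z\le\min(\tau,1-\tau)$, these inequalities yield $|R_{(N_\tau)}-\mu|\le\alpha L^3z$. Otherwise $|R_{(N_\tau)}-\mu|\le4\alpha L^3\le C\alpha z$. Hence
$$\mathbb E|R_{(N_\tau)}-\mu|\le C(\mathbb E|\xi|+n^{-1/2}).$$

The error of (4) as an estimator of $m^{-1}\sum_{t\in\mathcal T}g_t(S_t^a)$ is
$$(R_{(N_\tau)}-\mu)-\Big\{\frac1m\sum_{t\in\mathcal T}D_t(S_t^a)-\mu\Big\}.$$
By (6) and Lemma 2, its conditional mean absolute value is at most
$$Cn^{-1/2}+C\min\{\|D\|_1,\ m^{-1/2}\|D\|_2\}.$$
If $p>2$, apply Lemma 1 with $q=2$. If $p\le2$, then $\epsilon\le n^{-1/2}$, and we apply it with $q=1$. Summing over $(b,a)$ proves the upper bound.

*Step 2: the term $n^{-1/2}$.* Fix a smooth function $\Xi$ on $[0,1]$ that vanishes near the endpoints and equals $-1$ near $\tau$. Choose $z_0>0$ so that $z_0\|\Xi'\|_\infty\le1/2$ and $\Xi=-1$ on $[\tau-z_0,\tau+z_0]$. For $|z|\le z_0$, let $\Lambda(z,\cdot)$ be the quantile function of the density $1+z\Xi'$. Then $\Lambda$ is smooth, and
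$$\partial_u\Lambda\in[2/3,2],\qquad\Lambda(0,u)=u,\qquad\Lambda(z,\tau)=\tau+z.\tag{7}$$

Take i.i.d. uniform states and $\phi_t(x,a,u)=(1+a)\Lambda(z,u)$, so that $\Delta=\tau+z$. All potential outcomes are functions of the $n$ variables $\Lambda(z,U_i)$. Their joint law at $z=z_0/\sqrt n$ has $\chi^2$ divergence at most $e^{1/4}-1$ from their joint law at $z=0$. The total variation distance is thus at most $1/2$, and the two risks sum to at least $z_0/(2\sqrt n)$.

*Step 3: cells.* Let $0<\delta\le\min\{\epsilon,\tau/8,(1-\tau)/8\}$, and put
$$h=1/\lceil\delta^{-1/s}\rceil,\qquad \ell=\lceil m/J(\delta)\rceil,\qquad I=[\tau-\delta,\tau+3\delta].$$
Divide $[0,1]^d$ into cubes of side $h$. Form $\lfloor m/\ell\rfloor$ consecutive blocks of $\ell$ intervals, which cover at least half the day. A *cell* $j$ is the product of a block $\{t_j+1,\dots,t_j+\ell\}$ and a cube $x_j+[0,h]^d$.

Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Define
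$$K(x)=\beta(2x^{(1)})\prod_{l=2}^d\beta(x^{(l)}),\qquad
K_j(t,x)=\beta\Big(\frac{t-t_j-1/2}{\ell}\Big)K\Big(\frac{x-x_j}{h}\Big).$$
The bump $K_j$ is supported in the left half of its cube. It equals one on a fraction at least $2^{-d-1}/3$ of its cell. For signs $\omega_j$, set
$$\phi_t(x,0,u)=u,\qquad
\phi_t(x,1,u)=u+c_1\delta\,\beta\Big(\frac12+\frac{u-\tau}{2\delta}\Big)\sum_j\omega_jK_j(t,x).\tag{8}$$
We have $\delta h^{-s}\le2^s$ and $\delta(m/\ell)^\kappa\le1$. By (F4), Assumptions 1 and 2 hold for a small constant $c_1$.

Say that $(i,t)$ *visits* cell $j$ if $U_i\in I$ and $(t,X_{it})$ lies in that cell. By (5), the expected number of visits to a cell is
$$\lambda=4\delta n\ell h^d\le 8nm\,\delta^p/J(\delta)\le8\delta/\epsilon.\tag{9}$$

*Step 4: the term $m^{-1/2}\epsilon$.* Take i.i.d. uniform states, independent fair signs, and $\delta=c\epsilon$ with $\lambda\le1/2$. Reveal all ranks, all states, and the signs of the visited cells. These determine every potential outcome in the experiment, and leave the other signs independent and fair.

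Given this information and the new path $X$, the target is a known number plus
$$\frac{c_1\delta}{m}\sum_{j\ \text{unvisited}}\omega_jH_j,\qquad H_j=\sum_tK_j(t,X_t).$$
This sum is symmetric, so zero is its best predictor under absolute loss. Let $H$ count the times $t$ at which $K_j(t,X_t)=1$ for an unvisited cell $j$. Then
$$\sum_{j\text{ unvisited}}H_j^2\ge H\ge H^2/m.$$
Each cell is unvisited with probability at least $1/2$, so $\mathbb EH\ge cm$. By (F3), the Bayes risk is at least $c\delta m^{-3/2}\mathbb EH\ge c\epsilon m^{-1/2}$. ∎

**Proof of Theorem 2.** The marginal state densities are at most $L$. The upper bound therefore follows from Lemma 1 with $q=1$. Since $\mathcal M_{\rm ex}\subset\mathcal M_{\rm en}$, it remains to prove the exponential term of the lower bound. We construct two priors under which cells of the more common sign are sampled less often, and show that the data cannot separate them.

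*Step 1: the priors.* Let $k=\lceil\sqrt{\log(nm)}\rceil$. Use the cells above and the outcomes (8), with $\delta=c_2\epsilon e^{-k}$ and $c_2\le1/512$ small.

Let $\chi$ equal $1$ on the left half of each cube and $-1$ on the right half. Let $\psi$ equal $1$ on $[\tau-\delta,\tau+\delta]$, $-1$ on the rest of $I$, and $0$ outside $I$. Given $U=u$, draw the states independently. On cell $j$ their density is
$$1+W_j\chi(x)\psi(u),\qquad |W_j|\le1/2,$$
and at times outside the blocks they are uniform. Assumption 3 holds. The marginal laws are uniform because $\int\psi=0$.

Under the first prior, the pairs $(\omega_j,W_j)$ are i.i.d. with
$$\mathbb P_+\Big\{(\omega,W)=\Big((-1)^l,\frac lk-\frac12\Big)\Big\}\propto\frac{\binom kl}{1/2+l/k},\qquad 0\le l\le k.$$
The second prior, $\mathbb P_-$, reverses every $\omega_j$. A $k$th difference annihilates polynomials of lower degree, so
$$\mathbb E_+[\omega(1+W)P(W)]=0\qquad\text{whenever }\deg P<k.\tag{10}$$
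The normalizing sum is at most $2^{k+1}$. Partial fractions give
$$\sum_{l=0}^k\frac{(-1)^l\binom kl}{1/2+l/k}=\frac{k\cdot k!}{\prod_{l=0}^k(k/2+l)}\ge\frac23\Big(\frac2{3e}\Big)^k.$$
Thus $\mathbb E_+\omega\ge(3e)^{-k}/3$. Let $\bar\Delta$ be the integral of $\Delta$ over uniform paths. Then
$$\mathbb E_\pm\bar\Delta=\pm\Theta,\qquad \Theta\ge c\delta(3e)^{-k}\ge c\,\epsilon\, e^{-4\sqrt{\log(nm)}}.\tag{11}$$

*Step 2: few visits.* Let $\Omega$ be the event that no cell has more than $k$ visits. It is determined by the ranks and by the cubes containing the states. Their joint law does not depend on the parameters, since $\chi$ integrates to zero on each cube.

By Markov's inequality, at most $16\delta n$ ranks lie in $I$ with probability at least $3/4$. Given such ranks, the number of visits to a cell is binomial with mean at most $4\lambda$. It exceeds $k$ with probability at most $(4\lambda)^{k+1}$. There are at most $m/(\ell h^d)\le nm/\lambda$ cells. By (9),
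$$\mathbb P(\Omega^c)\le\tfrac14+4nm(32c_2e^{-k})^k\le\tfrac14+128c_2\le\tfrac12.$$

*Step 3: equality of laws on $\Omega$.* Condition on ranks and cubes for which $\Omega$ holds. Call a visit *revealing* if $\psi(U_i)=\chi(X_{it})=1$. Only such visits have outcomes that depend on $\omega_j$. Positions within half-cubes are uniform. The information from cell $j$ is therefore contained in the halves occupied by its visits, together with $\omega_j$ if some visit is revealing. Different cells are independent under each prior.

The probability of a pattern of halves with no revealing visit depends only on the law of $W$, which is common to both priors. A pattern with a revealing visit has likelihood $(1+W)P(W)$ with $\deg P<k$. Its probability jointly with $\omega=o$ is
$$\tfrac12\,\mathbb E_+[(1\pm o\omega)(1+W)P(W)]$$
under $\mathbb P_\pm$. By (10), the two values agree. So on $\Omega$, the states and all potential outcomes have the same law under both priors.

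*Step 4: conclusion.* With probability at least $3/4$, the new day's rank lies outside $I$, and its path is then uniform. Let $\bar T$ be the integral of $\widehat\Delta$ over uniform paths. By Jensen's inequality, the risk is at least $\frac34\mathbb E|\bar T-\bar\Delta|$. If the risk is finite, Step 3 and the independence of $\Omega$ from the parameters give
$$\mathbb E_+|\bar T-\bar\Delta|+\mathbb E_-|\bar T-\bar\Delta|
\ge\mathbb E_+[(\bar\Delta-\bar T)1_\Omega]-\mathbb E_-[(\bar\Delta-\bar T)1_\Omega]=2\Theta\,\mathbb P(\Omega).$$
Now apply (11). ∎

**Proof of Theorem 3.** We construct two priors that separate the means of $\Delta$ but give almost the same law to the data available to each $T_t$.

*Step 1: the models.* Take i.i.d. uniform states and cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$ with corners $x_j$. Let $k$ be the even integer in $[\log n,\log n+2)$. For a small constant $c_3$, put
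$$\gamma=c_3h^s/k,\qquad \gamma'=c_3h^sk^{-\max(1,s)}/(4\pi).$$
For integers $|Z_j|\le k/2$, define
$$\theta(x)=\gamma\sum_jZ_jK\Big(\frac{x-x_j}h\Big),\qquad Q(v)=v+\gamma'\cos\frac{\pi(v-\tau)}\gamma.$$
Set $\phi_t(x,0,u)=u$ and $\phi_t(x,1,u)=Q(\Lambda(\theta(x),u))$, with $\Lambda$ as in (7).

Since $Q'\in[3/4,5/4]$, Assumption 2 holds. By the chain rule, the $x$-derivatives of order $\nu\le\lceil s\rceil$ of $\Lambda(\theta(x),u)-u$ are bounded by $Cc_3h^{s-\nu}$. For $\nu\ge1$, those of the argument of the cosine are therefore bounded by $Ckh^{-\nu}$. Those of the cosine term are then bounded by
$$C\gamma'(k/h)^\nu\le Cc_3(h/k)^{s-\nu}.$$
Assumption 1 follows from (F4).

*Step 2: the priors.* Let $Z$ be half the sum of $k$ fair signs. Under $\mathbb P_\pm$, the $Z_j$ are independent, with density $1\pm(-1)^Z$ relative to the law of $Z$. Up to a constant sign, $(-1)^Z$ is the product of all $k$ signs. The two priors therefore have equal moments of every order below $k$. For $y\in[0,1]$,
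$$\mathbb E[(-1)^Z\cos(\pi Zy)]=\mathbb E\cos\{\pi Z(1-y)\}=\cos^k\{\pi(1-y)/2\}.$$
This is nonnegative, and equals one at $y=1$. By (7), the effect at state $x$ is $\theta(x)+\gamma'\cos(\pi\theta(x)/\gamma)$. Since $K=1$ on a set of measure at least $2^{-d-1}$,
$$\mathbb E_+\Delta-\mathbb E_-\Delta\ge2^{-d}\gamma'.\tag{12}$$

*Step 3: one interval.* Fix $t$ and condition on all states and treatments. The control outcomes are uniform and independent of the treated ones. On treated days, the variables $V_i=Q^{-1}(Y_{it})$ are independent with densities $1+\theta(X_{it})\Xi'$.

If cube $j$ contains $n_j$ treated days, its likelihood is $\sum_l(\gamma Z_j)^le_l$. Here $e_l$ is the $l$th elementary symmetric polynomial in the variables $K((X_{it}-x_j)/h)\Xi'(V_i)$. Under uniform $V_i$ these variables are independent and centered. The $e_l$ are therefore orthogonal, with squared norms at most $\binom{n_j}l\|\Xi'\|_\infty^{2l}$.

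We have $\mathbb E\binom{n_j}l\le(nh^d)^l/l!$ and $nh^{2s+d}\le1$. For small $c_3$, the expected squared $L_2$ distance between the two mixture likelihoods of the cube is thus at most
$$4\sum_{l\ge k}\frac{(c_3^2\|\Xi'\|_\infty^2\,nh^{2s+d})^l}{l!}\le\frac8{k!}.$$
Cubes are conditionally independent, and $L_1$ distance is subadditive over products. The two laws of the data available to $T_t$ are therefore at $L_1$ distance at most $h^{-d}\sqrt{8/k!}$, which is below $n^{-2}$ for large $n$.

Since $|T_t|\le n$, we obtain $|\mathbb E_+\widehat\Delta-\mathbb E_-\widehat\Delta|\le1/n$. By (12), one of the two Bayes risks is at least $(2^{-d}\gamma'-1/n)/2$. This proves the claim. ∎

**Proof of Corollary 1.** The spatiotemporal upper bound follows from the reduction in Section 4. The lower-bound models have no spillovers and reveal all potential outcomes, so they apply to every spatial design. The upper-bound proofs allow the evaluation path to be either $S^0$ or $S^1$, with the corresponding weights. This covers both components of the effect. In all lower-bound models $S^0=S^1$, so the direct effect equals $\Delta$. ∎

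**Proof of Proposition 2.** The first solution in the proof of Proposition 1 satisfies the relaxed constraints. The proof of Lemma 1 uses the inequalities in (3) only through (14), which now holds for $\delta\ge4L\sigma$. Adding $4L\sigma$ to $\rho$ in that proof gives the lemma with the additional term $C\sigma$.

In Step 1 of Theorem 1, the perturbations move each $R_i$, and hence their order statistic, by at most $L^2\sigma$. With $\hat w_t$ in place of $w_t$, the two sums in (6) differ by at most $L\zeta\|D\|_1$. The rest of the argument is unchanged. ∎

**Lemma 1.** *Suppose that Assumptions 1–3 hold, $n\ge4$ and $m\ge2$. Let $\hat g$ solve (3), and put $g_t=\phi_t(\cdot,b_t,\tau)$. If $q\in\{1,2\}$ and $q<p$, then*
$$\mathbb E\|\hat g-g\|_q\le C(\epsilon+n^{-1/2}).$$

**Proof.** We express the fitted surfaces on the rank scale, show that they are nearly constant there, and then locate the constant.

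*Step 1: the rank scale.* Define
$$\hat u_t(x)=\mathrm{Leb}\{u\in[0,1]:\phi_t(x,b_t,u)\le\hat g_t(x)\}.$$
The map $\hat g\mapsto\hat u$ is $L$-Lipschitz in sup-norm. Moreover, $|\hat g_t-g_t|\le C|\hat u_t-\tau|$. This follows from Assumption 2 where $0<\hat u_t<1$, and from $|\hat g_t-g_t|\le2L$ elsewhere. It suffices to bound $\mathbb E\|\hat u-\tau\|_q$.

For $0<\delta\le1$, choose at most $J(\delta)+2$ times, including $1$ and $m$, with gaps at most $\lceil m/J(\delta)\rceil$. Linear interpolation from these times recovers each member of $\mathcal G$ to within $C\delta$. By (F1) and (5), the possible values of $\hat u$ have a deterministic sup-norm net $\mathcal V_\delta$, of radius $\delta/2$ and with values in $[0,1]$, such that
$$1+\log|\mathcal V_\delta|\le CJ(\delta)\delta^{-d/s}\le Cnm\,\delta(\epsilon/\delta)^p\qquad(\epsilon\le\delta\le1).\tag{13}$$
Let $\hat v$ be a net point nearest to $\hat u$. By (3) and strict monotonicity, for every $t$,
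$$U_i\le\hat v_t(S_{it})+\delta\quad(i\in B),\qquad U_i\ge\hat v_t(S_{it})-\delta\quad(i\notin B).\tag{14}$$

Condition on $U_1,\dots,U_N$, and write $\mathbb P_U$ and $\mathbb E_U$ accordingly. Let $\eta$ be the largest discrepancy, over intervals, between the empirical law of the ranks and the uniform law. Note that $\eta\ge1/N$. Put $\rho=\epsilon+\eta$. By (F2), it is enough to prove $\mathbb E_U\|\hat u-\tau\|_q\le C\rho$. We may assume $\rho\le1$.

*Step 2: $\hat u$ is nearly constant.* Fix $\delta\in[\rho,1]$ and a collection $\mathcal P$ of $\lfloor m/2\rfloor$ disjoint pairs of times. For $v\in\mathcal V_\delta$, let
$$\Gamma(v)=\frac1{|\mathcal P|}\sum_{\{t,t'\}\in\mathcal P}\mathrm{Leb}\{(x,x'):|v_t(x)-v_{t'}(x')|>4\delta\}.$$
Say that day $i$ *separates* $\{t,t'\}$ for $v$ if
$$\min\{v_t(S_{it}),v_{t'}(S_{it'})\}+\delta<U_i<\max\{v_t(S_{it}),v_{t'}(S_{it'})\}-\delta.$$
By (14), no separation occurs for $\hat v$.

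By Assumption 3, the states can be generated as follows. For each $(i,t)$, independently, toss a coin with success probability $1/L$ and draw a uniform point. On success, use that point as $S_{it}$. Otherwise draw from the remaining part of the conditional law.

Fix $v$. For each day and each pair in $\mathcal P$, consider the event that both coins succeed and the two uniform points produce a separation. These events are independent. Whenever $|v_t(x)-v_{t'}(x')|>4\delta$, the separating interval has length above $2\delta$, and so contains at least $N(2\delta-\eta)\ge N\delta$ ranks. The probabilities of the events therefore sum to at least $L^{-2}N|\mathcal P|\delta\Gamma(v)$. Hence
$$\mathbb P_U(\text{no separation for }v)\le e^{-cnm\delta\Gamma(v)}.$$
A union bound gives $\mathbb P_U\{\Gamma(\hat v)>z\}\le|\mathcal V_\delta|e^{-cnm\delta z}$. Integrating and using (13), we get $\mathbb E_U\Gamma(\hat v)\le C(\epsilon/\delta)^p$.

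Now average over all $\mathcal P$. Let $T\ne T'$ be uniformly chosen times and let $X,X'$ be independent uniform points, all independent of the data. We obtain
$$\mathbb P_U\{|\hat u_T(X)-\hat u_{T'}(X')|>6\delta\}\le C(\epsilon/\delta)^p\qquad(\delta\ge\rho).$$
Since $q<p$, integration yields $\mathbb E_U|\hat u_T(X)-\hat u_{T'}(X')|^q\le C\rho^q$. The same bound holds with $T'=T$, by the triangle inequality through a third point at a different time. It therefore holds for independent $T$ and $T'$. With $\bar u=m^{-1}\sum_t\int\hat u_t$, Jensen's inequality gives
$$\mathbb E_U\|\hat u-\bar u\|_q^q\le C\rho^q.\tag{15}$$

*Step 3: the constant is near $\tau$.* Take $\delta=\rho$. For $v\in\mathcal V_\rho$, let $\bar v=m^{-1}\sum_t\int v_t$, and let $M(v)$ count the pairs $(i,t)$ with
$$|U_i-\bar v|\le|v_t(S_{it})-\bar v|+\rho.$$
Each of these conditions restricts $S_{it}$ to a fixed set. The Lebesgue measures of these sets sum to at most $V(v)=Nm(2\|v-\bar v\|_1+3\rho)$. Successive conditioning and the upper density bound give $\mathbb E_Ue^{M(v)}\le e^{2LV(v)}$. By Jensen's inequality and (13),
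$$\mathbb E_U\max_{v\in\mathcal V_\rho}\{M(v)-2LV(v)\}\le\log|\mathcal V_\rho|\le Cnm\rho.$$
Together with (15), this gives $\mathbb E_UM(\hat v)\le Cnm\rho$.

Finally, take $v=\hat v$. If $(i,t)$ is not counted by $M(v)$, then (14) shows that $i\in B$ exactly when $U_i<\bar v$. So every day in the symmetric difference of $B$ and $\{i:U_i<\bar v\}$ contributes $m$ to $M(v)$. Since $|B|=N_\tau$,
$$|\bar v-\tau|\le\frac{M(\hat v)}{Nm}+\eta+\frac1N.$$
As $|\bar u-\bar v|\le\rho$, we conclude that $\mathbb E_U|\bar u-\tau|\le C\rho$. Combining this with (15) completes the proof. ∎

**Lemma 2.** *Under Assumptions 3 and 4, for every schedule $b$ and every fixed sequence $D$ of bounded functions,*
$$\mathbb E\Big|\frac1m\sum_t\{D_t(S_t^b)-\mathbb ED_t(S_t^b)\}\Big|\le C\min\{\|D\|_1,\ m^{-1/2}\|D\|_2\}.$$

**Proof.** The first bound follows from $f_t^b\le L$.

For the second, $S^b$ is a Markov chain whose transition density is at least $L^{-2}f_{t+1}^b$. Its kernel is thus a mixture of an independent draw from $f_{t+1}^b$, with weight $L^{-2}$, and another kernel that carries $f_t^b$ to $f_{t+1}^b$. The first component annihilates centered functions. The second does not increase their $L_2$ norms, by Jensen's inequality.

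Correlations at lag $j$ are therefore at most $(1-L^{-2})^j$ in absolute value. Consequently $\mathrm{Var}\{\sum_tD_t(S_t^b)\}\le2L^3m\|D\|_2^2$, and the Cauchy–Schwarz inequality gives the claim. ∎
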